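# A Short Proof of the Random Dimension Low Sample Size Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christoph and Ulyanov (2021) gave second order Chebyshev-Edgeworth expansions for the length of a standard Gaussian vector, and for the distance between two independent such vectors, when the dimension is an independent negative binomial or discrete Pareto-like random variable. We give a short self-contained proof, which expands the point probabilities of the dimension and applies the midpoint rule. Several printed coefficients must be corrected, and a logarithmic term must be added for the negative binomial parameter $r=1/2$. We prove the corrected expansions for the original parameter ranges and scaling factors, with the original rates.

**Keywords:** HDLSS data · Chebyshev-Edgeworth expansions · Random dimension · Local expansion · Midpoint rule

## 1 Length and Distance of Gaussian Vectors

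Let $X_{i,l}$, $i,l\ge1$, be independent standard normal variables, and let $\|\mathbf X_i\|_m$ be the Euclidean length of $(X_{i,1},\dots,X_{i,m})$. For large $m$, a sample of fixed size lies near the vertices of a regular simplex, as Hall, Marron and Neeman [9] observed. The fluctuations of lengths and distances are measured by

$$Z_m=\sqrt2\Big(\frac{\|\mathbf X_1\|_m}{\sqrt m}-1\Big),\qquad Z_m^*=\sqrt2\Big(\frac{\|\mathbf X_1-\mathbf X_2\|_m}{\sqrt{2m}}-1\Big).$$

These two statistics have the same distribution, so every result below for $Z$ also holds for $Z^*$.

Christoph and Ulyanov [5] replace $m$ by a random dimension $N_n$, independent of the $X_{i,l}$. They consider two cases.

i) The negative binomial dimension $N_n(r)$, $r>0$, has

$$\mathbb P(N_n(r)=m)=\frac{\Gamma(m+r-1)}{\Gamma(m)\Gamma(r)}\,n^{-r}\Big(1-\frac1n\Big)^{m-1},\qquad m\ge1. \tag{1}$$

ii) The discrete Pareto-like dimension $N_n(s)$, $s>0$, has

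$$\mathbb P(N_n(s)\le m)=\Big(\frac m{m+s}\Big)^n,\qquad m\ge0. \tag{2}$$

Theorems 1 and 2 of [5] expand the distribution function of $Z_{N_n}$ under three scalings. Their proof, like the proofs of the related results known to us, works with the *distribution function* of $N_n$. It has four ingredients:

- an expansion of that function containing a discontinuous periodic term, from Christoph, Monakhov and Ulyanov [3];
- the transfer theorem of Bening, Galieva and Korolev [2], as adapted in [4], with five side conditions;
- bounds for the negative moments of $N_n$, from Christoph, Ulyanov and Bening [7];
- separate estimates for the integrals containing the periodic term, see [4] and the Fourier series arguments in [7].

This line of work is continued in [6].

We use the *point probabilities* of $N_n$ instead, and need none of these four ingredients. The point probabilities have a smooth expansion. After conditioning on $N_n$, the required probability is therefore a midpoint sum of a smooth function, and one elementary integral bounds the errors. The only results quoted are Stirling's formula [1, 6.1.41–42],

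$$\ln\Gamma(z)=(z-\tfrac12)\ln z-z+\tfrac12\ln 2\pi+\frac1{12z}+O(z^{-3}),\qquad z>0, \tag{3}$$

and the classical integral [12, Sect. 2.3.16]

$$\int_0^\infty y^{-1/2}e^{-py-q/y}\,dy=\sqrt{\pi/p}\;e^{-2\sqrt{pq}},\qquad p,q>0. \tag{4}$$

Conditioning on $N_n$ is also the first step in [2], and our final evaluation of the coefficients uses the same integrals as [4, 5]. Summing a local expansion obtained from (3) is a classical device. Ouimet [11] applies it to the negative binomial law in the Gaussian regime, where $r\to\infty$ and the success probability is fixed. Elezović [8] gives complete local expansions in that regime.

For $r\ge1/2$, and in the Pareto-like case, the approximating functions printed in [5] are not correct. We prove the theorems with the correct ones. Remark 2 lists the changes and explains why they are forced.

Section 2 treats fixed dimension and Sect. 3 contains the midpoint argument. Sections 4 and 5 verify its hypothesis for (1) and (2) and state the theorems. Section 6 computes their coefficients. Constants $C$, and those implied by $O(\cdot)$, may depend on fixed parameters such as $r,s,\gamma$, but never on $m,n,x,y,t$.

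## 2 Approximation for Vectors of Fixed Dimension

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $f_0=\Phi$ and

$$f_1(x)=\frac{4-x^2}{6\sqrt2}\,\varphi(x),\qquad f_2(x)=-\frac{x^5-16x^3+24x}{144}\,\varphi(x). \tag{5}$$

The next statement refines Fisher's square root approximation of the chi-square law; compare [10] and [5, Proposition 1]. We prove it by Laplace's method.

**Proposition 1.** *For all $m\ge1$ and $x\in\mathbb R$,*

$$\mathbb P(\sqrt m\,Z_m\le x)=\sum_{j=0}^2m^{-j/2}f_j(x)+O(m^{-3/2}). \tag{6}$$

*Proof.* Put $\varepsilon=(2m)^{-1/2}$. Since $\|\mathbf X_1\|_m$ has the chi distribution, $\sqrt m Z_m$ has density

$$\rho(x)=\frac{(m/2)^{(m-1)/2}}{\Gamma(m/2)}(1+\varepsilon x)^{m-1}e^{-m(1+\varepsilon x)^2/2},\qquad x>-1/\varepsilon .$$

On $I=\{|x|\le\varepsilon^{-1/3}\}$ we have $|\varepsilon x|\le2^{-1/3}$. There (3) and Taylor's formula give

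$$\ln\frac{\rho(x)}{\varphi(x)}=\varepsilon\Big(\frac{x^3}6-x\Big)-\varepsilon^2\Big(\frac{x^4}8-\frac{x^2}2+\frac13\Big)+O\big(\varepsilon^3(1+|x|^5)\big).$$

The right side is bounded on $I$. Exponentiating, we get $\rho=\psi+O(\varepsilon^3(1+|x|^9)\varphi)$ on $I$, where

$$\psi(x)=\varphi(x)\Big(1+\varepsilon\,\frac{x^3-6x}6+\varepsilon^2\,\frac{x^6-21x^4+72x^2-24}{72}\Big).$$

The function $\psi$ is the derivative of the sum in (6), so $\int\psi=1=\int\rho$. Both $\int_I|\rho-\psi|$ and $\int_{I^c}|\psi|$ are $O(\varepsilon^3)$. Hence so is $\int_{I^c}\rho$, and $\int_{\mathbb R}|\rho-\psi|=O(\varepsilon^3)$. ∎

## 3 Auxiliary Proposition

For $b>0$ put

$$w(y)=\min\{1,y^b\},\qquad \delta_n(b)=\begin{cases}n^{-\min\{b,3/2\}},&b\ne3/2,\\ n^{-3/2}\ln(n+1),&b=3/2.\end{cases}$$

**Assumption L.** *There are $b>0$, numbers $g=g_n\ge1$ with $n/C\le g\le Cn$, and functions $a_0,a_1\in C^2(0,\infty)$ such that*

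$$|y^ka_i^{(k)}(y)|\le Cw(y),\qquad i=0,1,\quad k=0,1,2,\quad y>0, \tag{7}$$

*and, for some $n_0$, all $n\ge n_0$ and all $m\ge1$,*

$$m\,\mathbb P(N_n=m)=a_0(m/g)+\frac{a_1(m/g)}m+O\Big(\frac{w(m/g)}{m^2}\Big). \tag{8}$$

Fix a real number $\gamma$. For $i\in\{0,1\}$ and $j\in\{0,1,2\}$ write $\nu=i+j/2$ and

$$K_{ij}(x;\eta)=\int_\eta^\infty y^{-1-\nu}a_i(y)f_j(xy^\gamma)\,dy .$$

**Proposition 2.** *Let $N_n$ take positive integer values, be independent of the $X_{i,l}$, and satisfy Assumption L. Then for $n\ge n_0$ and $x\in\mathbb R$,*

$$\mathbb P\big(g^\gamma N_n^{1/2-\gamma}Z_{N_n}\le x\big)=\sum_{\nu\le1,\ \nu<b}\frac{K_{ij}(x;0)}{g^\nu}+\sum_{\nu\le1,\ \nu=b}\frac{K_{ij}(x;\frac1{2g})}{g^\nu}+O(\delta_n(b)). \tag{9}$$

*The sums run over pairs $(i,j)$. The second sum is empty unless $b\in\{1/2,1\}$.*

*Proof.* For $t>0$ let

$$u_{ij}(t)=t^{-1-\nu}\,a_i(t/g)\,f_j\big(x(t/g)^\gamma\big).$$

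On the last factor, the operator $t\,d/dt$ acts as $\gamma z\,d/dz$ at $z=x(t/g)^\gamma$. The functions $f_j(z)$, $zf_j'(z)$ and $z^2f_j''(z)$ are bounded. So (7) gives, uniformly in $x$,

$$|u_{ij}^{(k)}(t)|\le C\,t^{-1-\nu-k}\,w(t/g),\qquad k=0,1,2. \tag{10}$$

Multiply (6) by (8) and divide by $m$. Then apply the midpoint rule, whose error on a unit interval is at most $\frac1{24}\max|u_{ij}''|$. By (10) this error is $O(m^{-3}w(m/g))$, and therefore

$$\begin{aligned}\mathbb P(N_n=m)\,\mathbb P\big(\sqrt mZ_m\le x(m/g)^\gamma\big)&=\sum_{i,j}u_{ij}(m)+O\big(m^{-5/2}w(m/g)\big)\\&=\sum_{i,j}\int_{m-1/2}^{m+1/2}u_{ij}(t)\,dt+O\big(m^{-5/2}w(m/g)\big).\end{aligned}$$

Sum over $m\ge1$. By independence, the left sides add up to the probability in (9). The errors add up to at most a constant times

$$\int_{1/2}^\infty t^{-5/2}w(t/g)\,dt=g^{-b}\int_{1/2}^gt^{b-5/2}\,dt+\tfrac23g^{-3/2}=O(\delta_n(b)). \tag{11}$$

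There remain the six integrals $\int_{1/2}^\infty u_{ij}(t)\,dt=g^{-\nu}K_{ij}(x;\frac1{2g})$. Those with $\nu\ge3/2$ are $O(\delta_n(b))$ by (10) and (11). For the others, use $|u_{ij}(t)|\le Cg^{-b}t^{b-\nu-1}$. If $\nu>b$, the integral is $O(g^{-b})$. If $\nu<b$, moving its lower limit to $0$ changes it by $O(g^{-b})$. Since $g^{-b}=O(\delta_n(b))$, this proves (9). ∎

*Remark 1.* The proof uses only (6) and the boundedness of $z^kf_j^{(k)}(z)$ for $k\le2$. It applies to any statistic with such an expansion that is independent of $N_n$.

## 4 Negative Binomial Dimension $N_n(r)$

Here $g=\mathbb EN_n(r)=r(n-1)+1$.

**Lemma 1.** *The dimension $N_n(r)$ satisfies Assumption L with $b=r$ and, writing $v=ry$,*

$$a_0(y)=\frac{v^re^{-v}}{\Gamma(r)},\qquad a_1(y)=a_0(y)Q(v),\qquad Q(v)=\frac{r-2}2\Big(r-1-2v+\frac{v^2}r\Big).$$

*Proof.* Any polynomial in $v$ times $v^re^{-v/2}$ is $O(w(y))$. This gives (7).

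Now let $y=m/g$, and let $D$ be the logarithm of $m\,\mathbb P(N_n(r)=m)/a_0(y)$. Inserting $n=(g+r-1)/r$ in (1) gives

$$D=\ln\frac{\Gamma(m+r-1)}{\Gamma(m)\,m^{r-1}}-r\ln\Big(1+\frac{r-1}g\Big)+\Big[v+(m-1)\ln\frac{g-1}{g+r-1}\Big].$$

Expand the first term by (3) and the other two by Taylor's formula. For large $n$ and all $m\ge1$,

$$D=\frac{(r-1)(r-2)}{2m}-\frac{r(r-1)}g+\Big[\frac rg+\frac{r(r-2)m}{2g^2}\Big]+O\Big(\frac1{m^2}+\frac1{g^2}+\frac m{g^3}\Big).$$

In particular $|D|\le C+Cv/g\le C+v/2$ for large $n$. Since $1/g=v/(rm)$, the same formula reads

$$D=Q(v)/m+O\big((1+v)^3m^{-2}\big).$$

The inequality $|e^D-1-D|\le D^2e^{|D|}$ now yields

$$e^D=1+Q(v)/m+O\big((1+v)^6e^{v/2}m^{-2}\big).$$

Multiplying by $a_0(y)$ gives (8). ∎

Let $S_{2r}$ be Student's distribution function and $L_2$ the generalized Laplace distribution function, with densities

$$s_{2r}(x)=\frac{\Gamma(r+1/2)}{\sqrt{2\pi r}\,\Gamma(r)}\Big(1+\frac{x^2}{2r}\Big)^{-r-1/2},\qquad l_2(x)=\Big(\frac12+|x|\Big)e^{-2|x|}.$$

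We write $\ln^+=\max\{\ln,0\}$. A term carrying an indicator $\mathbb I$ is absent when its condition fails.

**Theorem 1.** *Let $r>0$, $N=N_n(r)$ and $g=r(n-1)+1$. The following expansions hold for all $n\ge1$, uniformly in $x\in\mathbb R$.*

(i) **Student's t approximation** *(non-random scaling):*

$$\begin{aligned}\mathbb P(\sqrt g\,Z_N\le x)={}&S_{2r}(x)+s_{2r}(x)\Big(\frac{8r+(5-2r)x^2}{6\sqrt2\,(2r-1)\sqrt g}\,\mathbb I_{\{r>1/2\}}+\frac{P_r(x)}g\,\mathbb I_{\{r>1\}}\Big)\\&+\frac{\mathbb I_{\{r=1/2\}}}{3\pi\sqrt{2g}}\,\ln^+\frac g{\max\{1,x^2\}}+O(\delta_n(r)),\end{aligned}$$

*where*

$$P_r(x)=\frac{(2-r)x(1+x^2)}{4(2r-1)}-\frac{96r^2x+(128r-64r^2)x^3+(4r^2-32r+39)x^5}{144\,(2r-1)(2r+x^2)}.$$

(ii) **Normal approximation** *(random scaling), with $f_1,f_2$ from (5):*

$$\begin{aligned}\mathbb P(\sqrt N\,Z_N\le x)={}&\Phi(x)+\frac{f_1(x)}{\sqrt g}\Big(\frac{\sqrt r\,\Gamma(r-1/2)}{\Gamma(r)}\,\mathbb I_{\{r>1/2\}}+\frac{\ln g}{\sqrt{2\pi}}\,\mathbb I_{\{r=1/2\}}\Big)\\&+\frac{f_2(x)}g\Big(\frac r{r-1}\,\mathbb I_{\{r>1\}}+\ln g\;\mathbb I_{\{r=1\}}\Big)+O(\delta_n(r)).\end{aligned}$$

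(iii) **Generalized Laplace approximation** *(mixed scaling), for $r=2$:*

$$\mathbb P(g^{-1/2}NZ_N\le x)=L_2(x)+e^{-2|x|}\Big(\frac{1+2|x|-x^2}{3\sqrt{2g}}-\frac{12x-15x|x|+2x^3}{36\,g}\Big)+O(n^{-3/2}).$$

## 5 Discrete Pareto-Like Dimension $N_n(s)$

Here $g=n$.

**Lemma 2.** *The dimension $N_n(s)$ satisfies Assumption L with $b=2$ and, writing $v=s/y$,*

$$a_0(y)=ve^{-v},\qquad a_1(y)=a_0(y)\,(1-s)(1-v/2).$$

*Proof.* Put $c=s^{-1}\ln(1+s)\in(0,1)$. Any polynomial in $v$ times $e^{-cv}$ is $O(\min\{1,y^2\})$. This gives (7). It also shows that it suffices to prove (8) with remainder $O(m^{-2}(1+v)^3e^{-cv})$, where $v=sn/m$.

For $m=1$ this is immediate, because $\mathbb P(N_n(s)=1)=e^{-cv}$. For $m\ge2$, (2) gives

$$\mathbb P(N_n(s)=m)=v\int_{\tau_0}^{\tau_1}e^{-v\tau}\,d\tau,\qquad \tau_0=\frac ms\ln\Big(1+\frac sm\Big),\quad \tau_1=\frac ms\ln\Big(1+\frac s{m-1}\Big).$$

Here $\tau_0\ge c$, since $\tau_0$ increases with $m$. Moreover $\tau_0=1-\frac s{2m}+O(m^{-2})$ and

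$$m(\tau_1-\tau_0)=\frac{m^2}s\ln\Big(1+\frac s{(m-1)(m+s)}\Big)=1+\frac{1-s}m+O(m^{-2}).$$

So the midpoint of $[\tau_0,\tau_1]$ is $1+\frac{1-s}{2m}+O(m^{-2})$. On this interval,

$$e^{-v\tau}=e^{-v}\big(1-v(\tau-1)\big)+O(m^{-2}v^2e^{-cv}).$$

Integrating, we obtain

$$m\,\mathbb P(N_n(s)=m)=ve^{-v}\Big(1+\frac{1-s}m\Big)\Big(1-\frac{(1-s)v}{2m}\Big)+O\big(m^{-2}(1+v)^3e^{-cv}\big),$$

and multiplying out gives (8). ∎

Let $\Lambda_s$ be the Laplace distribution function and $S_s^*$ the scaled Student distribution function with two degrees of freedom, with densities

$$\lambda_s(x)=\sqrt{s/2}\;e^{-\sqrt{2s}\,|x|},\qquad \sigma_s(x)=s\,(2s+x^2)^{-3/2}.$$

**Theorem 2.** *Let $s>0$ and $N=N_n(s)$. The following expansions hold for all $n\ge1$, uniformly in $x\in\mathbb R$.*

(i) **Laplace approximation** *(non-random scaling), with $\xi=\sqrt{2s}\,|x|$:*

$$\mathbb P(\sqrt n\,Z_N\le x)=\Lambda_s(x)+\lambda_s(x)\Big(\frac{2(1+\xi)-sx^2}{6s\sqrt{2n}}+\frac{(1-3s)\,x(1+\xi)}{24\,sn}+\frac{x^3(16-\xi)}{144\,n}\Big)+O(n^{-3/2}).$$

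(ii) **Normal approximation** *(random scaling):*

$$\mathbb P(\sqrt N\,Z_N\le x)=\Phi(x)+\frac{\sqrt\pi\,f_1(x)}{2\sqrt{sn}}+\frac{f_2(x)}{sn}+O(n^{-3/2}).$$

(iii) **Scaled Student's t approximation** *(mixed scaling), with $\Delta=2s+x^2$:*

$$\begin{aligned}\mathbb P(n^{-1/2}NZ_N\le x)=S_s^*(x)+\sigma_s(x)\Big(&\frac{x^2+8s}{6\Delta\sqrt{2n}}+\frac{3(s-1)x}{4\Delta n}\\&-\frac1{144\,n}\Big(\frac{105x^5}{\Delta^3}-\frac{240x^3}{\Delta^2}+\frac{72x}\Delta\Big)\Big)+O(n^{-3/2}).\end{aligned}$$

## 6 Proofs of Main Results

For each fixed $n$ the approximating functions are bounded in $x$, so we may assume $n\ge n_0$. Proposition 2 and Lemmas 1 and 2 then give (9) with the required remainders. Parts (i), (ii) and (iii) correspond to $\gamma=1/2$, $0$ and $-1/2$. It remains to evaluate the two sums in (9).

**The first sum.** Let $h(y)=a_0(y)/y$. This is the gamma density $r^ry^{r-1}e^{-ry}/\Gamma(r)$ for $N_n(r)$ and the inverse exponential density $sy^{-2}e^{-s/y}$ for $N_n(s)$. Differentiation shows that

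$$\frac{a_1(y)}{y^2}=-\big((\kappa_0+\kappa_1y)h(y)\big)',\qquad(\kappa_0,\kappa_1)=\begin{cases}\big(\frac{2-r}2,\frac{r-2}2\big)&\text{for }N_n(r),\\[2pt]\big(\frac{1-s}2,0\big)&\text{for }N_n(s).\end{cases} \tag{12}$$

Put $M_\alpha=\int_0^\infty y^\alpha\varphi(xy^\gamma)h(y)\,dy$. The first sum in (9) equals

$$G+g^{-1/2}A\,\mathbb I_{\{b>1/2\}}+g^{-1}B\,\mathbb I_{\{b>1\}}.$$

Here $G=K_{00}(x;0)$ is the distribution function with density $M_\gamma$, and by (5),

$$A=K_{01}(x;0)=\frac{4M_{-1/2}-x^2M_{2\gamma-1/2}}{6\sqrt2}, \tag{13}$$

$$B=K_{02}(x;0)+K_{10}(x;0)=-\frac{x^5M_{5\gamma-1}-16x^3M_{3\gamma-1}+24xM_{\gamma-1}}{144}+\gamma x(\kappa_0M_{\gamma-1}+\kappa_1M_\gamma). \tag{14}$$

For $K_{10}$ we integrated by parts using (12). The boundary terms vanish when $b>1$. The functions $G,A,B$ are continuous by dominated convergence, so it is enough to compute them for $x\ne0$.

*Parts (ii).* For $\gamma=0$ we have $A=f_1(x)\int y^{-1/2}h\,dy$ and $B=f_2(x)\int y^{-1}h\,dy$. The moment $\int y^{-\nu}h\,dy$ is $r^\nu\Gamma(r-\nu)/\Gamma(r)$ for $N_n(r)$ with $\nu<r$, and $s^{-\nu}\Gamma(1+\nu)$ for $N_n(s)$.

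*Theorem 1(i).* The gamma integral gives

$$M_\alpha=\frac{r^r\,\Gamma(r+\alpha)}{\sqrt{2\pi}\,\Gamma(r)\,(r+x^2/2)^{r+\alpha}},\qquad\alpha>-r.$$

Thus $M_{1/2}=s_{2r}(x)$, and for $r>1/2$,

$$(M_{-1/2},M_{3/2})=s_{2r}(x)\Big(\frac{2r+x^2}{2r-1},\ \frac{2r+1}{2r+x^2}\Big).$$

*Theorem 2(iii).* The substitution $y\mapsto1/y$ gives $M_\alpha=s\,\Gamma(1-\alpha)(\Delta/2)^{\alpha-1}/\sqrt{2\pi}$ for $\alpha<1$. Thus

$$(M_{-1/2},M_{-3/2},M_{-5/2},M_{-7/2})=\sigma_s(x)\Big(1,\ \frac3\Delta,\ \frac{15}{\Delta^2},\ \frac{105}{\Delta^3}\Big).$$

*Theorem 1(iii).* Use (4), its first derivative in $p$ and its first two derivatives in $q$, at $p=2$, $q=x^2/2$. This gives

$$(M_{-1/2},M_{-3/2},M_{-5/2},M_{-7/2})=e^{-2|x|}\Big(\frac12+|x|,\ 2,\ \frac4{|x|},\ \frac{4+8|x|}{|x|^3}\Big).$$

*Theorem 2(i).* Use (4) and its first two derivatives in $q$, at $p=x^2/2$, $q=s$. This gives

$$(M_{3/2},M_{1/2},M_{-1/2})=\lambda_s(x)\Big(\frac{\sqrt{2s}}{|x|},\ 1,\ \frac{1+\xi}{2s}\Big).$$

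Inserting these values in (13) and (14) gives all the non-logarithmic terms of both theorems.

**The second sum.** It occurs only in Theorem 1(i) and (ii), for $r\in\{1/2,1\}$. If $r=1$, the function in (12) is integrable, so the pair $(i,j)=(1,0)$ contributes $O(1/g)$. The only other pair is $(0,2r)$. Since $f_{2r}$ is bounded, it contributes

$$\frac{r^r}{\Gamma(r)g^r}\int_{1/(2g)}^\infty f_{2r}(xy^\gamma)e^{-ry}\,\frac{dy}y=\frac{r^r}{\Gamma(r)g^r}\int_{1/g}^1f_{2r}(xy^\gamma)\,\frac{dy}y+O(g^{-r}).$$

For $\gamma=0$ the last integral is $f_{2r}(x)\ln g$, which gives the logarithmic terms in (ii).

For $\gamma=1/2$, note that $f_{2r}(z)-f_{2r}(0)\mathbb I_{\{|z|\le1\}}$ is integrable with respect to $dz/|z|$. The substitution $z=x\sqrt y$ shows that the last integral equals

$$f_{2r}(0)\,\ln^+\frac g{\max\{1,x^2\}}+O(1)$$

uniformly in $x\neq0$, and this is trivially true for $x=0$. Since $f_1(0)=1/(3\sqrt\pi)$ and $f_2(0)=0$, we get the logarithmic term in (i) for $r=1/2$ and none for $r=1$. Theorems 1 and 2 are proved. ∎

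*Remark 2.* Our statements differ from those printed in [5] in the following ways. Formula numbers in this remark refer to [5].

1. Both correction terms in (14) have the wrong sign, and all six expansions inherit this. As a numerical check, $\mathbb P(Z_2\le0)=1-e^{-1}\approx0.632$. Our Proposition 1 gives $0.633$, whereas (14) gives $0.367$.
2. The second order contribution of the dimension, our $K_{10}$, appears in the general formula (22) but is missing from (34), (42) and (46).
3. The logarithmic terms for $r=1/2$ are missing from (34) and (36).
4. There are misprints in the divisor $144$ in (34), the factors $\sqrt r$ and $\varphi(x)$ in (36), three constants in (38), the power $x^3$ in (42), the factor $s^{-1/2}$ in (44), and the relative sign of $240$ in (46).
5. For $r=3/2$ we write $\ln(n+1)$ in place of $\ln n$, so that the bound also covers $n=1$.

These corrections cannot be avoided, because an expansion is determined up to its remainder. For example, take $x=0$. For $r>1/2$ and for every $s>0$, Theorems 1 and 2 show that the probability exceeds $1/2$ by a quantity of exact order $n^{-1/2}$, while the printed approximations lie below $1/2$. For $r=1/2$ the excess has exact order $n^{-1/2}\ln n$, while the printed approximations equal $1/2$. For $r<1/2$ our conclusions coincide with the printed ones.
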